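\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\cnt}{cnt}
\DeclareMathOperator{\lev}{lev}

\title{Resilient Consensus with an Unknown Trust Gap:\\ How Far Must the Agents Move?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
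\maketitle

\begin{abstract}
We study consensus with stochastic trust observations on a static undirected network whose legitimate agents are connected. Under intermittent attacks, the gap between the expected trust of legitimate and malicious agents is unknown and can be arbitrarily small. The deviation bound of Ayd\i n, Akg\"un, Gil and Nedi\'c for this setting needs an observation window that depends on the gap. We show that removing this dependence has a price in \emph{travel}, the total distance moved by an agent's value. Suppose that $N$ agents start in $[-\eta,\eta]$ and that, whatever the gap, the legitimate ones must agree within $\varepsilon\eta$ of the nominal value with probability $1-\delta$. For fixed $0\le\varepsilon<1$ and $0<\delta<1/2$, the optimal worst-case travel lies between $(1-2\delta-o(1))\chi(\varepsilon)\eta\ln R$ and $\chi(\varepsilon)\eta\ln R+12\eta$. Here $\chi(\varepsilon)=\sup_{0<u<1}(u-\varepsilon)/\artanh u$, and $R\in[N,N^2]$ is determined by the nominal weights. With a known positive lower bound on the gap, travel $2\eta$ suffices. For agreement in the convex hull of the legitimate values in a $D$-dimensional ball of radius $\eta$, the optimal travel is $\Theta(\eta\sqrt{\ln N\,\ln\min\{D,N\}})$ when $\delta$ is fixed and $D\ge(\ln N)^{1+b}$ for a fixed $b>0$. The lower bounds hold for all protocols. The upper bounds use knowledge of $N$, agent indices, and messages containing polynomially many numbers.
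\end{abstract}

\section{Introduction}

This paper concerns the consensus problem in multi-agent systems in which malicious agents are exposed only intermittently. In applications such as rendezvous \cite{cortes}, the value of an agent is a position, and changing it consumes energy. We therefore ask how far the legitimate agents must move in order to agree on an acceptable value when they do not know how visible the attackers are.

Resilient methods that inspect only the transmitted values need high connectivity and a bound on the number of attackers \cite{leblanc}. Trust observations obtained from the physical channel \cite{gil} remove these restrictions. When a known threshold separates the expected trust of legitimate and malicious agents, Yemini et al.\ \cite{yemini} prove consensus and bound its deviation from the nominal value, which is the limit without attackers. In the same setting, Ballotta et al.\ \cite{ballotta} trade deviation against speed.

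Intermittent attacks make such a threshold unavailable. Ayd\i n, Akg\"un, Gil and Nedi\'c \cite{aydin} instead compare each neighbor with the most trusted one, using a tolerance $\xi(t+1)^\gamma$. Their detector, extended to dynamic attacks in \cite{akgun}, does not use the gap $\lambda$ between the expected trust values. Their deviation bound \cite[Theorem~1]{aydin} does: it requires an observation window $T_0>(\xi/\lambda)^{1/(1-\gamma)}$. Accuracy without knowledge of $\lambda$ is nevertheless attainable. The running-sum algorithm of Hadjicostis and Dom\'inguez-Garc\'ia \cite{hadjicostis} reaches the exact legitimate average from any trust assessments that are eventually correct, by undoing past updates when an assessment changes. To our knowledge, the motion that such corrections require has not been determined.

We relate this motion to \emph{nested convex body chasing} \cite{friedman,bansal}, in which a player must stay inside a shrinking convex set while moving as little as possible. Attackers with widely separated gaps are exposed in successive waves. Between waves, the agents cannot rule out that all remaining agents are legitimate, so they must move to a value that is correct for that set. Conversely, a chasing strategy can be executed by the network at a constant additive cost, although attackers can make legitimate agents disagree about the history. Under the trust and connectivity assumptions of \cite{aydin}, our contributions are the following.
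\begin{enumerate}
\item We show that neighbor-averaging dynamics, with any rule for the weights, cannot guarantee deviation at most $\varepsilon\eta$ for all gaps when $N\ge4$, $\varepsilon<1$ and $\delta<1/3$ (Proposition~\ref{prop:avg}). Thus the dependence of $T_0$ on $\lambda$ in \cite{aydin} cannot be removed within those dynamics.
\item We give a protocol that needs $N$ but no information about the gap. It turns a chasing strategy of cost $V$ into exact finite-time agreement with travel at most $V+6\eta$, with probability $1-\delta$ and against any number of malicious agents (Theorem~\ref{thm:protocol}).
\item For scalar values and fixed $\varepsilon<1$, we prove that the optimal travel for deviation $\varepsilon\eta$ is asymptotic to $\chi(\varepsilon)\eta\ln R$ as $N\to\infty$ and $\delta\to0$. It has order $\eta\ln N$ for each fixed $\delta<1/2$ (Theorem~\ref{thm:scalar}).
\item For agreement in the convex hull, fixed $\delta$, and $D\ge(\ln N)^{1+b}$ with fixed $b>0$, we prove that the optimal travel has order $\eta\sqrt{\ln N\,\ln\min\{D,N\}}$ (Theorem~\ref{thm:vector}).
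\end{enumerate}

The last result needs a chasing bound that uses both the dimension and the number of points (Lemma~\ref{lem:chase}). In the unit ball, Bubeck et al.\ \cite{bubeck} obtain movement $O(\sqrt{D\ln D})$, recently improved to the optimal $O(\sqrt D)$ \cite{optimal}. For hulls of $N$ points, following the mean costs $O(\ln N)$. At $D\approx(\ln N)^2$ the best of these bounds is $O(\ln N)$, whereas we show that the optimal order is $\sqrt{\ln N\ln\ln N}$.

\section{Consensus with an Unknown Trust Gap}

\subsection{Notation}
The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the size of a set. The length of a finite or infinite sequence $x=(x_k)$ is $\len(x)=\sum_k|x_{k+1}-x_k|$. For symmetric matrices, $M\succeq M'$ means that $M-M'$ is positive semidefinite.

\subsection{Agents, Trust Observations, and Travel}
The agents $\cN=\{1,\dots,N\}$ communicate in synchronous rounds over a static undirected graph $G$, and $\cN_i$ is the set of neighbors of $i$. They are partitioned into an unknown set $\cL$ of legitimate agents and a possibly empty set $\cM$ of malicious agents. The initial values $x_i(0)\in\R^D$ satisfy $|x_i(0)|\le\eta$. By scaling, we take $\eta=1$ except where $\eta$ is displayed.

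In round $t\ge0$, a legitimate agent $i$ sends messages to its neighbors. From each $j\in\cN_i$ it receives a message and a trust observation $\alpha_{ij}(t)\in[0,1]$, and then it chooses $x_i(t+1)$. Malicious agents may collude and send arbitrary, different messages to different neighbors. We use the assumptions of \cite{aydin}.

\begin{assumption}\label{as}
We have $|\cL|\ge2$, and $\cL$ induces a connected subgraph. For each $i\in\cL$ and $j\in\cN_i$, the observations $\alpha_{ij}(t)$ are independent and identically distributed over $t$. Their mean is $d$ if $j\in\cL$, and $c_j<d$ if $j\in\cM$.
\end{assumption}

The \emph{gap} is $\lambda=\min_{j\in\cM}(d-c_j)$, with $\lambda=1$ if $\cM$ is empty. An \emph{instance} consists of a graph, a partition, initial values, trust distributions and a malicious strategy satisfying Assumption~\ref{as}. In a \emph{protocol}, each agent knows $N$, $\eta$, its index, the indices of its neighbors and its initial value. Messages, memory and randomization are unrestricted.

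We next describe the acceptable limits. A \emph{record} is a triple $(j,v,J)$ with index $j\in\cN$, value $|v|\le1$, and $J\subseteq\cN\setminus\{j\}$. The true record of agent $j$ is $(j,x_j(0),\cN_j)$. A \emph{list} is a nonempty set of records with distinct indices. We identify a set of agents with the list of their true records. A \emph{task} assigns to every list $S$ a nonempty compact convex subset $A(S)$ of the unit ball. We consider two tasks.

\emph{Nominal task} ($D=1$). Fix $\kappa\ge1$ and $\varepsilon\in[0,1)$. For a record $(j,v_j,J)\in S$, let $\deg_S(j)$ be the number of indices of $S$ that lie in $J$, and put
\begin{equation}\label{eq:nominal}
\pi_j(S)=\max\{\deg_S(j)+1,\kappa\},\qquad
m(S)=\frac{\sum_{j}\pi_j(S)v_j}{\sum_j\pi_j(S)}.
\end{equation}
The nominal dynamics of \cite{aydin,akgun} give weight $1/\pi_i(\cL)$ to each legitimate neighbor of $i$ and the remaining weight to $i$. This matrix is reversible with respect to $\pi(\cL)$, so $m(\cL)$ is the nominal consensus value. For $\kappa\ge N$ it is the average. We set $A(S)=[m(S)-\varepsilon,m(S)+\varepsilon]\cap[-1,1]$.

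\emph{Hull task} ($D\ge1$). Here $A(S)=\conv S$, the convex hull of the values in $S$.

\begin{definition}
A protocol has \emph{guarantee} $(\delta,C)$ for a task if, in every instance, the following holds with probability at least $1-\delta$: all legitimate values converge to a common point of $A(\cL)$, and $\len(x_i)\le C$ for every $i\in\cL$. We call this event \emph{success}. The infimum of the achievable $C$ is denoted by $C_{\rm nom}(N,\kappa,\varepsilon,\delta)$ for the nominal task and by $C_{\rm hull}(N,D,\delta)$ for the hull task.
\end{definition}

\subsection{Chasing with Trusted Neighborhoods}
A \emph{chaser} $\sigma$ maps each chain of lists $S_0\supseteq\dots\supseteq S_k$ to a point of $A(S_k)$. It has \emph{cost} at most $V$ if, along every chain, the sequence $(\sigma(S_0,\dots,S_k))_k$ has length at most $V$.

In the following algorithm, each agent keeps a shrinking \emph{view} of the records that may be legitimate. Applying $\sigma$ directly to these views would not give agreement, because $\sigma$ depends on the history and different agents have different histories. Each agent therefore counts how long its view has been unanimous, and retains the views whose count reaches a threshold $r$. Attackers can split the legitimate agents for only a few thresholds, so we average over $r$. This adapts the level counters and random threshold of Varghese and Lynch \cite{varghese}. Step~1 is the detector of \cite{aydin} with permanent exclusions.

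Put $\beta_{ij}(t)=\sum_{s=0}^t\alpha_{ij}(s)$ and $\xi_t=\xi(t+1)^\gamma$. For a set $X$ of records, form $\operatorname{cl}(X)$ as follows: whenever $X$ has two records with the same index, add all records with that index. Such a set is described by at most one record or one flag per index. A malformed message is read as empty sets, counter zero and no proposal.

\begin{algorithm}[agent $i$, with inputs $\sigma$, $\xi>0$, $\gamma\in(1/2,1)$]\label{alg}
For $0\le h<N$, the set $\cH_i^h(0)$ contains only the true record of $i$, and $\cH_i^0$ never changes. The chains $\Gamma_i^r$, $N<r\le N+N^3$, the estimate $y_i$ and the proposal $p_i$ are initially empty. Views and counters start at time $N$, with $\cnt_i(N)=0$. In round $t$:
\begin{enumerate}
\item Send the sets $\cH_i^h(t)$, the view, the counter and the proposal to all neighbors. Let
\[
\cT_i(t)=\{j\in\cN_i:\ \textstyle\max_{l\in\cN_i}\beta_{il}(s)-\beta_{ij}(s)\le\xi_s\text{ for all }s\le t\}.
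\]
\item For $1\le h<N$, set $\cH_i^h(t+1)=\operatorname{cl}\big(\cH_i^0\cup\bigcup_{j\in\cT_i(t)}\cH_j^{h-1}(t)\big)$, using the sets received. If $t+1\ge N$, set the view to $\cV_i(t+1)=\bigcap_{s=N}^{t+1}\cH_i^{N-1}(s)$. If $t<N$, keep $x_i$ and end the round.
\item Write $S=\cV_i(t+1)$. If $S$ is a list and $\cV_j(t)=S$ for all $j\in\cT_i(t)\cup\{i\}$, set $\cnt_i(t+1)=1+\min_{j\in\cT_i(t)\cup\{i\}}\cnt_j(t)$. Otherwise set $\cnt_i(t+1)=0$. If $S\ne\cV_i(t)$, erase $y_i$ and $p_i$.
\item Append $S$ to each $\Gamma_i^r$ with $r\le\cnt_i(t+1)$ that does not yet contain it. If $\cnt_i(t+1)\ge N+N^3$, set $y_i=N^{-3}\sum_r\sigma(\Gamma_i^r)$.
\item Suppose $S$ is a list and $p_i$ is empty. If $i$ is the least index in $S$, copy $y_i$ to $p_i$. Otherwise copy a nonempty proposal, if there is one, from a neighbor whose index occurs in $S$ and who reported the view $S$.
\item If $y_i$ and $p_i$ are nonempty and $|p_i-y_i|\le2/N$, set $x_i(t+1)=p_i$. Otherwise keep $x_i$.
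\end{enumerate}
\end{algorithm}

A message contains $O(N^2)$ records. While the view stays equal to $S$, neither $y_i$ nor $p_i$ changes once it is set. We write $y_i(S)$ for this value of $y_i$.

\section{Analysis of Travel}

\subsection{Motion Forced by Intermittent Attacks}

We first show that attackers can lead any protocol through a prescribed chain of legitimate sets. The argument follows the idea of Kelly and Mayo-Wilson \cite{kelly}, who force consistent statistical methods to reverse their conclusions by introducing ever smaller effects. For a sequence $Z$ of points and symbols $*$, let $\len(Z)$ be its length after the symbols $*$ are deleted.

\begin{lemma}\label{lem:force}
Fix a graph and initial values. Let $S_0\supseteq\dots\supseteq S_K$ be a random chain of fixed length, in which every set is connected and has at least two agents. Suppose a protocol has guarantee $(\delta,C)$. For every $\zeta\in(0,1)$ there are a random element $\omega$, independent of the chain, and variables $Z_k=Z_k(S_0,\dots,S_k,\omega)\in A(S_k)\cup\{*\}$ such that
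\[
\Pp(Z_k=*)\le\delta+\zeta\quad(0\le k\le K),\qquad \E\len(Z)\le C+2K(K+1)\zeta .
\]
\end{lemma}

\begin{proof}
Let $\omega$ consist of the random bits of all $N$ agents and independent uniform variables $U_{ij}(t)\in[0,1]$. Put $S_{-1}=\cN$. Given numbers $\lambda_0,\dots,\lambda_k\in(0,1/2]$, define \emph{execution $k$} by letting all $N$ agents run the protocol with observations
\[
\alpha_{ij}(t)=\mathbf 1\{U_{ij}(t)\le 3/4-g_j\},\qquad
g_j=\begin{cases}0,&j\in S_k,\\ \lambda_l,&j\in S_{l-1}\setminus S_l,\ 0\le l\le k.\end{cases}
\]
For each value of the chain, this is an instance with $\cL=S_k$. The malicious agents simply imitate the protocol, simulating their own observations.

We choose deterministic numbers $\lambda_k$ and times $t_0\le t_1\le\cdots$ inductively, starting from $\lambda_0=1/2$. Suppose $\lambda_0,\dots,\lambda_k$ are fixed. There are finitely many chains, so for $t_k$ large enough the following event has probability at least $1-\delta-\zeta$ for each of them: execution $k$ succeeds, and at time $t_k$ every agent of $S_k$ is within $\zeta$ of the common limit. Let $Z_k$ be that limit on this event, and $*$ otherwise. Then set $\lambda_{k+1}=\zeta/(N^2(t_k+1))$.

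By a union bound, executions $k$ and $k+1$ have the same observations through round $t_k$, except with probability at most $\zeta$. Hence, with probability at least $1-K\zeta$, executions $k$ and $l$ coincide through time $t_k$ for all $k\le l$. On this event, let $l$ be the last index with $Z_l\ne*$, if there is one, and take $i\in S_l$. In execution $l$, agent $i$ travels at most $C$ and passes, in order, within $\zeta$ of every $Z_k\ne*$. Thus $\len(Z)\le C+2K\zeta$. On the complementary event, $\len(Z)\le2K$. Taking expectations proves the claim.
\end{proof}

These instances follow the consistent attack model of \cite{aydin}: a transmission of malicious agent $j$ has trust mean $1/4$ with probability $2g_j$, and mean $3/4$ otherwise. The lemma remains valid if the agents know $G$ and $d$. For the dynamics of \cite{aydin}, a single wave already prevents success.

\begin{proposition}\label{prop:avg}
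Let $N\ge4$, $\varepsilon<1$ and $\delta<1/3$. Consider a protocol in which agents transmit their values and $x_i(t+1)$ is a convex combination of $x_i(t)$ and the values received in round $t$, with weights chosen by any rule. It does not have guarantee $(\delta,\infty)$ for the nominal task.
\end{proposition}

\begin{proof}
Suppose it does. On the complete graph, give each agent the value $1$ or $-1$, with at least two agents of each sign. When all agents are legitimate, they have a common limit with probability at least $1-\delta$. The two signs are treated alike, so assume that a nonpositive common limit has probability at least $(1-\delta)/2>\delta$. For some $t$, the event $\max_jx_j(t)\le(1-\varepsilon)/2$ then has probability greater than $\delta$.

Now make the negative agents malicious as in Lemma~\ref{lem:force}, with a gap so small that this event still has probability greater than $\delta$. All agents run the protocol, so $\max_jx_j$ never increases. The nominal value is now $1$, and the protocol fails on this event.
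\end{proof}

\subsection{Convergence of the Protocol}

Fix $\delta\in(0,1)$ and $\gamma\in(1/2,1)$. Choose $\xi$, depending only on $N,\delta,\gamma$, so large that
\begin{equation}\label{eq:xi}
2N^2\sum_{t\ge1}\exp(-\xi^2t^{2\gamma-1}/2)\le\delta .
\end{equation}
Let $\mathcal E$ be the event that $|\beta_{ij}(t)-\E\beta_{ij}(t)|\le\xi_t/2$ for all $i\in\cL$, $j\in\cN_i$ and $t\ge0$. By Hoeffding's inequality, $\Pp(\mathcal E)\ge1-\delta$. Put $t_*=\lceil(2\xi/\lambda)^{1/(1-\gamma)}\rceil$. We begin by showing that the views become correct.

\begin{lemma}\label{lem:views}
On $\mathcal E$, every $i\in\cL$ satisfies $\cT_i(t)\supseteq\cN_i\cap\cL$ for all $t$, with equality for $t\ge t_*$. Moreover, $\cV_i(t)\supseteq\cL$ for all $t\ge N$, with equality for $t\ge t_*+N$.
\end{lemma}

\begin{proof}
If $j$ is a legitimate neighbor, then $\beta_{il}(t)-\beta_{ij}(t)\le\xi_t$ for all $l\in\cN_i$, so $j$ is never excluded. Such a neighbor $j$ exists. For a malicious neighbor $l$ we have $\beta_{ij}(t_*)-\beta_{il}(t_*)\ge\lambda(t_*+1)-\xi_{t_*}>\xi_{t_*}$, so $l$ is excluded by time $t_*$.

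By induction on $h$, for $t\ge h$ the set $\cH_i^h(t)$ contains the true records of all agents within $h$ hops of $i$ in the legitimate subgraph. By a second induction on $h$, we have $\cH_i^h(t)\subseteq\cL$ for $t\ge t_*+h$. Taking $h=N-1$ proves both statements about views.
\end{proof}

For $t\ge t_*+N$, Step~3 now gives $\cnt_i(t)\ge t-t_*-N$. Hence every legitimate agent computes $y_i(\cL)$ by time $t_*+2N+N^3$. These estimates are close to each other, whatever the attackers did earlier.

\begin{lemma}\label{lem:close}
On $\mathcal E$, for all $i,j\in\cL$, we have $y_i(\cL)\in A(\cL)$ and $|y_i(\cL)-y_j(\cL)|\le2/N$.
\end{lemma}

\begin{proof}
Views decrease, and a positive counter requires a list. Each $\Gamma_i^r$ is therefore a chain of lists. When $y_i(\cL)$ is computed, all these chains end in $\cL$, and by Lemma~\ref{lem:views} they never change again. Convexity gives $y_i(\cL)\in A(\cL)$.

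For a list $S$, put $\lev_i(S)=\sup\{\cnt_i(t):\cV_i(t)=S\}$, with $\sup\emptyset=0$. The final chain $\Gamma_i^r$ consists of the lists with $\lev_i(S)\ge r$, ordered by inclusion. If $i$ has view $S$ and counter $n\ge1$, then one round earlier each legitimate neighbor had view $S$ and counter at least $n-1$. By connectivity,
\begin{equation}\label{eq:levels}
\lev_j(S)\ge\lev_i(S)-(N-1)\qquad\text{for all }i,j\in\cL .
\end{equation}
Suppose $S$ belongs to exactly one of $\Gamma_i^r$ and $\Gamma_j^r$. Since $r>N$, inequality \eqref{eq:levels} implies that $S$ was a view of $i$. At most $N$ lists are views of $i$, because they are nested. Again by \eqref{eq:levels}, each separates the two chains for at most $N-1$ values of $r$. Thus $\Gamma_i^r\ne\Gamma_j^r$ for at most $N^2$ of the $N^3$ thresholds. Each such threshold contributes at most $2/N^3$ to $|y_i(\cL)-y_j(\cL)|$.
\end{proof}

\begin{theorem}\label{thm:protocol}
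Suppose Assumption~\ref{as} holds, $\sigma$ is a chaser of cost at most $V$ for the task, and $\xi$ satisfies \eqref{eq:xi}. Then Algorithm~\ref{alg} has guarantee $(\delta,V+6\eta)$. On $\mathcal E$, all legitimate agents hold their common final value from time $t_*+N^3+3N$ onward.
\end{theorem}

\begin{proof}
We work on $\mathcal E$. Let $l$ be the least legitimate index. An agent with view $\cL$ copies proposals only from legitimate agents with view $\cL$. By induction on time, its proposal can only be $y_l(\cL)$. This proposal reaches every legitimate agent by time $t_*+N^3+3N$. By Lemma~\ref{lem:close}, it lies in $A(\cL)$ and every legitimate agent accepts it.

It remains to bound the travel. Agent $i$ moves at most once for each list that is its view, and hence at most $N$ times. Its successive estimates are averages, over $r$, of the outputs of $\sigma$ on increasing prefixes of $\Gamma_i^r$. By the triangle inequality, the sequence of estimates has length at most $V$. Each move ends within $2/N$ of the current estimate, and the first estimate is within $2$ of $x_i(0)$. Therefore $\len(x_i)\le2+2/N+V+4(N-1)/N\le V+6$.
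\end{proof}

If a positive lower bound on $\lambda$ is known, the agents can compute an upper bound on $t_*+N$, wait until then, and move once to $\sigma(\cL)$. This has guarantee $(\delta,2\eta)$ for every task. The growth in the following bounds is thus due to the unknown gap.

\subsection{Travel and Deviation from Nominal Consensus}

Define
\[
R=N\max\{1,N/\kappa\},\qquad \chi(\varepsilon)=\sup_{0<u<1}\frac{u-\varepsilon}{\artanh u}.
\]
We have $\chi(0)=1$ and $0<\chi(\varepsilon)\le1$ for $\varepsilon\in[0,1)$. To see where $\chi$ comes from, suppose all values are $\pm1$. Moving the nominal value from $u$ to $-u$ forces travel $2(u-\varepsilon)$, and it lowers the logarithm of the total weight by $2\artanh u$. The attackers can lower this logarithm by about $\ln R$ in all.

\begin{lemma}\label{lem:scalarlow}
Fix $\varepsilon\in[0,1)$. As $N\to\infty$, uniformly over $\kappa\ge1$ and $\delta\in(0,1/2)$,
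\[
C_{\rm nom}(N,\kappa,\varepsilon,\delta)\ge(1-2\delta)(\chi(\varepsilon)-o(1))\ln R .
\]
\end{lemma}

\begin{proof}
Let $G$ consist of two cliques of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$, joined by one edge. Give them the values $1$ and $-1$, respectively. Order each clique starting from its endpoint of that edge. We use sets formed by a nonempty initial segment of each clique. By \eqref{eq:nominal}, a segment of size $n$ has total weight
\[
f(n)=(n-1)\max\{n,\kappa\}+\max\{n+1,\kappa\}.
\]
The function $f$ is increasing, and $0\le f(n)-n\max\{n,\kappa\}\le1$. It follows that $f(n+1)/f(n)\le(1+1/n)^2+1/n$.

Fix $u\in(\varepsilon,1)$ and $\tau>0$, and put $\theta=\artanh u$. Choose $n_*$, depending only on $\tau$, such that $\ln(f(n+1)/f(n))\le\tau$ for $n\ge n_*$. Start from $n_0=\lfloor N/2\rfloor$. As long as possible, let $n_{k+1}$ be the largest $n\ge n_*$ with $f(n)\le e^{-2\theta}f(n_k)$. This gives $n_0>\dots>n_K$ with
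\[
2\theta\le\ln\frac{f(n_k)}{f(n_{k+1})}\le2\theta+\tau,\qquad f(n_K)<e^{2\theta}f(n_*).
\]
Since $f(n_0)\ge\kappa R/9$ and $f(n_*)\le\kappa n_*(n_*+1)$, we obtain $K\ge\ln R/(2\theta+\tau)-O_{u,\tau}(1)$.

For $0\le k<K$, let $S_k$ have segments of sizes $n_k$ and $n_{k+1}$, where the positive clique takes the size with even subscript. These sets are connected and nested, and
\[
(-1)^km(S_k)=\frac{f(n_k)-f(n_{k+1})}{f(n_k)+f(n_{k+1})}\ge\tanh\theta=u .
\]
Thus consecutive sets $A(S_k)$ are at least $2(u-\varepsilon)$ apart. In Lemma~\ref{lem:force}, two consecutive variables both differ from $*$ with probability at least $1-2\delta-2\zeta$. Letting $\zeta\to0$, every guarantee $(\delta,C)$ satisfies
\[
C\ge(1-2\delta)\,2(u-\varepsilon)(K-1)\ge(1-2\delta)\Big(\frac{u-\varepsilon}{\artanh u+\tau/2}\ln R-O_{u,\tau}(1)\Big).
\]
Since $R\ge N$ and $u,\tau$ are arbitrary, the lemma follows.
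\end{proof}

The next lemma shows that moving only when necessary attains the same constant on every chain.

\begin{lemma}\label{lem:scalarup}
For $N\ge2$, the nominal task has a chaser of cost at most $\chi(\varepsilon)\ln R+6$.
\end{lemma}

\begin{proof}
Write $m_k=m(S_k)$. Set $y_0=m_0$, and let $y_{k+1}$ be the point of $[m_{k+1}-\varepsilon,m_{k+1}+\varepsilon]$ nearest to $y_k$. It lies between $y_k$ and $m_{k+1}$, and so it belongs to $A(S_{k+1})$. Define
\[
a_k=\sum_{j\in S_k}\frac{\pi_j(S_k)}{\kappa}\,\frac{1+v_j}2,\qquad
b_k=\sum_{j\in S_k}\frac{\pi_j(S_k)}{\kappa}\,\frac{1-v_j}2,\qquad w_k=a_k+b_k .
\]
Both $a_k$ and $b_k$ are nonnegative and nonincreasing, $1\le w_k\le R$, and $m_k=(a_k-b_k)/w_k$. Put $\tilde m_k=(a_k-b_k)/(w_k+2)$ and $e_k=m_k-\tilde m_k$. Since $\artanh\tilde m_k=\frac12\ln\frac{a_k+1}{b_k+1}$, monotonicity gives
\begin{equation}\label{eq:tv}
\len(\artanh\tilde m)\le\tfrac12\ln\big((a_0+1)(b_0+1)\big)\le\ln(1+R/2)\le\ln R .
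\end{equation}
With $w=a+b$, both partial derivatives of $e=2(a-b)/(w(w+2))$ are at most $6/(w(w+2))$ in absolute value. Interpolating $(a_k,b_k)$ linearly, we get $\len(e)\le\int_1^\infty\frac{6\,dw}{w(w+2)}=3\ln3<4$.

The derivative of $\artanh$ is even and increasing on $[0,1)$. Hence $|\artanh p'-\artanh p|\ge2\artanh(|p'-p|/2)$ for $p,p'\in(-1,1)$. By the definition of $\chi$,
\begin{equation}\label{eq:swing}
|p'-p|-2\varepsilon\le\chi(\varepsilon)\,|\artanh p'-\artanh p| .
\end{equation}

Split the nonzero moves of $y$ into maximal runs in the same direction. The first run has length at most $2$. An upward run ends with $y_k=m_k-\varepsilon$, and a downward run ends with $y_k=m_k+\varepsilon$. If consecutive runs end at $k$ and $k'$, the later one therefore has length
\[
|m_{k'}-m_k|-2\varepsilon\le\chi(\varepsilon)\,|\artanh\tilde m_{k'}-\artanh\tilde m_k|+|e_{k'}-e_k|,
\]
by \eqref{eq:swing}. Summing over the runs and using \eqref{eq:tv} completes the proof.
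\end{proof}

\begin{theorem}\label{thm:scalar}
Suppose Assumption~\ref{as} holds, and fix $\varepsilon\in[0,1)$. For $\kappa\ge1$ and $\delta\in(0,1/2)$,
\[
(1-2\delta-o(1))\,\chi(\varepsilon)\,\eta\ln R\ \le\ C_{\rm nom}(N,\kappa,\varepsilon,\delta)\ \le\ \chi(\varepsilon)\,\eta\ln R+12\eta ,
\]
where $o(1)\to0$ as $N\to\infty$, uniformly in $\kappa$ and $\delta$.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:scalarlow}. The upper bound follows from Lemma~\ref{lem:scalarup} and Theorem~\ref{thm:protocol}.
\end{proof}

As $N\to\infty$ and $\delta\to0$, exact averaging thus costs $(1+o(1))\eta\ln N$, and the exact nominal value for a fixed $\kappa$ costs $(2+o(1))\eta\ln N$. Tolerating a fixed deviation below $\eta$ changes only the constant. For example, $\chi(0.1)\approx0.73$ and $\chi(0.5)\approx0.28$.

\subsection{Travel for Agreement in the Convex Hull}

We now ask only that the limit lie in the hull of the legitimate values. We use the following property of the Steiner point \cite[Theorem~2.1]{bubeck}.
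\begin{quote}
(St) The Steiner point of a nonempty compact convex set belongs to the set. Along any decreasing sequence of such sets in the unit ball of $\R^n$, it moves a total distance of at most $n$.
\end{quote}
Together with Theorem~\ref{thm:protocol}, this gives $C_{\rm hull}\le(D+6)\eta$. In fixed dimension the hull task is therefore much cheaper than the nominal task. The next lemma shows that its cost grows in high dimension. The construction combines the cube example of \cite{friedman} with the harmonic lower bound of \cite{borodin}.

\begin{lemma}\label{lem:vectorlow}
If integers $q\ge2$ and $r\ge1$ satisfy $qr\le D$ and $2q^r\le N$, then
\[
C_{\rm hull}(N,D,\delta)\ge(1-\delta)\sqrt r\,\sum_{j=2}^q\frac1j-1 .
\]
\end{lemma}

\begin{proof}
Use the complete graph, and divide $qr$ coordinates into $r$ blocks of size $q$. Consider the $q^r$ unit vectors having one entry $r^{-1/2}$ in each block and all other entries zero. Assign these values to the agents so that each is held at least twice.

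Start from $S_0=\cN$ with all coordinates live, and process the blocks in order. While the current block has at least two live coordinates, kill one of them uniformly at random and delete all agents whose value is positive there. This is a chain as in Lemma~\ref{lem:force}, with $K=r(q-1)$.

For $k<K$, let $X_k$ be the entry of $Z_k$ at the coordinate killed in step $k+1$, and let $X_k=0$ if $Z_k=*$. Every later $Z_l\ne*$ vanishes at that coordinate. Allowing for the last index with $Z_k\ne*$, we obtain $\len(Z)\ge\sum_{k<K}X_k-1$.

Suppose the current block has $j$ live coordinates before step $k+1$. If $Z_k\ne*$, its entries there are nonnegative and sum to $r^{-1/2}$. Given $S_0,\dots,S_k$ and $\omega$, the killed coordinate is uniform among them. Hence $\E X_k\ge(1-\delta-\zeta)r^{-1/2}/j$. Sum over $k$ and let $\zeta\to0$.
\end{proof}

For the upper bound we follow a smoothed Steiner point lazily. Large steps of a Steiner point are efficient, as observed in \cite[Section~3]{bubeck}, and a regularized variant is also used in \cite{martinez}. The difficulty is that the lazy point may leave the hull, which can be arbitrarily thin. We repair this by being lazy only in the wide directions. To identify those directions stably, we chase approximately determinant-maximizing designs, in the sense of \cite{kiefer}, in a space of matrices.

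\begin{lemma}\label{lem:chase}
For $N\ge3$ and $D\ge1$, the hull task has a chaser of cost $O\big(\sqrt{\ln N\,\ln(2\min\{D,N\})}\big)$, with an absolute implied constant.
\end{lemma}

\begin{proof}
By working in a subspace containing the values of $S_0$, we may assume $D\le N$. Put $\ell=\ln N\ge1$. If $\ell>D^2$, then (St) gives cost $D\le\sqrt\ell$. Assume therefore that $\ell\le D^2$, and set
\[
\rho=\frac1{\ell\sqrt D},\qquad
\Lambda=(2D^2+2)\big(1+D\ln(1+\rho^{-2})\big),\qquad
h=\frac{\rho^2}{\Lambda},\qquad \theta=2\sqrt{\ln(4/h)} .
\]
Then $\theta=O(\sqrt{\ln(2D)})$. We regard a list as the multiset of its values.

\emph{Step 1: a short path near the hulls.}
Let $g$ be a standard Gaussian vector in $\R^D$, and define
\[
F_S(g)=\frac1{\sqrt\ell}\ln\sum_{v\in S}e^{\sqrt\ell\langle v,g\rangle},\qquad
\Phi(S)=\E F_S(g),\qquad s(S)=\E\nabla F_S(g).
\]
We have $\Phi(S)\ge0$, and Jensen's inequality gives $\Phi(S)\le\ell^{-1/2}\ln(Ne^{\ell/2})=\frac32\sqrt\ell$. The gradient $\nabla F_S(g)$ is the mean of the distribution on $S$ proportional to $e^{\sqrt\ell\langle v,g\rangle}$. In particular, $s(S)\in\conv S$.

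For $S'\subseteq S$, put $\Delta=F_S-F_{S'}\ge0$ and $a=\E\Delta=\Phi(S)-\Phi(S')$. The distribution on $S'$ is the one on $S$ conditioned on a set of mass $e^{-\sqrt\ell\Delta}$. Their total variation distance is thus at most $\sqrt\ell\Delta$. Averaging over $g$ gives
\begin{equation}\label{eq:thin}
s(S)-s(S')=\mu\,(p-p')\quad\text{for some }p,p'\in\conv S\text{ and }0\le\mu\le\sqrt\ell\,a .
\end{equation}
Gaussian integration by parts also gives $s(S)-s(S')=\E[g\Delta(g)]$. Since $|\nabla\Delta|\le2$, the Gaussian Poincar\'e inequality $\operatorname{Var}\Delta\le\E|\nabla\Delta|^2$ yields $(\E\Delta^2)^{1/2}\le a+2$. For a unit vector $u$ we have $\E(\langle g,u\rangle-\theta)_+^2\le e^{-\theta^2/2}=(h/4)^2$. Using $\langle g,u\rangle\le\theta+(\langle g,u\rangle-\theta)_+$ and the Cauchy--Schwarz inequality, we obtain
\[
|s(S)-s(S')|\le\theta a+\tfrac h4(a+2)\le(\theta+1)a+\tfrac h2 .
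\]
Consequently, $|s(S)-s(S')|>h$ implies $|s(S)-s(S')|\le2(\theta+1)a$.

Write $s_k=s(S_k)$ and $y_0=s_0$. Set $y_k=s_k$ if $|s_k-y_{k-1}|>h$, and $y_k=y_{k-1}$ otherwise. The decreases of $\Phi$ between updates telescope, so
\begin{equation}\label{eq:lazy}
|y_k-s_k|\le h,\qquad \len(y)\le3(\theta+1)\sqrt\ell .
\end{equation}

\emph{Step 2: identifying the thin directions.}
Define
\[
B(S)=\conv\Big\{\Big(\frac{u+v}2,\ ww^{\top}\Big):\ u,v\in S,\ w=\frac{u-v}2\Big\}.
\]
With the Frobenius norm on symmetric matrices, this set lies in the unit ball of a Euclidean space of dimension at most $2D^2$. If $(b,M)\in B(S)$ and $|z|\le1$, then
\begin{equation}\label{eq:inside}
b+Mz\in\conv S,
\end{equation}
because each point $(u+v)/2+\langle w,z\rangle w$ lies on the segment from $u$ to $v$.

The function $\psi(M)=\ln\det(I+M/\rho^2)$ is concave and takes values in $[0,D\ln(1+\rho^{-2})]$ on $B(S)$. Let $j_k$ be the integer part of its maximum on $B(S_k)$. Let $(b_k,M_k)$ be the Steiner point of $B(S_k)\cap\{\psi\ge j_k\}$. The integers $j_k$ are nonincreasing. While $j_k$ is constant the sets are nested, and (St) bounds the movement by $2D^2$. Each change of $j_k$ costs at most $2$. Hence
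\begin{equation}\label{eq:design}
\len\big((b_k,M_k)_k\big)\le\Lambda .
\end{equation}

Put $H_k=M_k+\rho^2I$ and $Q_k=\rho^2H_k^{-1}$, so that $I\succeq Q_k\succeq0$. Take $u,v\in S_k$ and $w=(u-v)/2$. The matrix $M'=(DM_k+ww^\top)/(D+1)$ occurs in $B(S_k)$, so $\psi(M')\le\psi(M_k)+1$. Also $M'+\rho^2I\succeq\frac D{D+1}(H_k+ww^\top/D)$. Taking determinants,
\[
e\det H_k\ge\det(M'+\rho^2I)\ge e^{-1}\big(1+w^\top H_k^{-1}w/D\big)\det H_k .
\]
Thus $w^\top H_k^{-1}w\le7D$, and $|Q_kw|^2\le\rho^2w^\top H_k^{-1}w\le7D\rho^2$. By convexity,
\begin{equation}\label{eq:Q}
|Q_k(p-p')|\le6\rho\sqrt D=6/\ell\qquad\text{for all }p,p'\in\conv S_k .
\end{equation}

\emph{Step 3: the chaser.}
Define
\[
z_k=(I-Q_k)y_k+Q_ks_k,\qquad x_k=(1-\Lambda^{-1})z_k+\Lambda^{-1}b_k .
\]
Since $I-Q_k=M_kH_k^{-1}$, we can also write
\[
x_k=(1-\Lambda^{-1})s_k+\Lambda^{-1}\big(b_k+M_k(\Lambda-1)H_k^{-1}(y_k-s_k)\big).
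\]
The vector $(\Lambda-1)H_k^{-1}(y_k-s_k)$ has norm at most $\Lambda h/\rho^2=1$. By \eqref{eq:inside}, $x_k\in\conv S_k$. As $x_k$ depends only on $S_0,\dots,S_k$, it defines a chaser. To bound its cost, write
\[
z_{k+1}-z_k=(I-Q_k)(y_{k+1}-y_k)+Q_k(s_{k+1}-s_k)+(Q_{k+1}-Q_k)(s_{k+1}-y_{k+1}).
\]
We sum the norms of the three terms over $k$. The first sum is at most $\len(y)$. By \eqref{eq:thin} and \eqref{eq:Q}, the second is at most $(6/\ell)\sqrt\ell\,\Phi(S_0)\le9$. Since $Q_{k+1}-Q_k=\rho^2H_{k+1}^{-1}(M_k-M_{k+1})H_k^{-1}$, relations \eqref{eq:lazy} and \eqref{eq:design} bound the third by $h\Lambda/\rho^2=1$. Finally, $\Lambda^{-1}\len(b)\le1$. Altogether,
\[
\len(x)\le3(\theta+1)\sqrt\ell+11=O\big(\sqrt{\ln N\,\ln(2D)}\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:vector}
Suppose Assumption~\ref{as} holds, and write $\bar D=\min\{D,N\}$. For all $N\ge3$, $D\ge1$ and $\delta\in(0,1)$, we have $C_{\rm hull}(N,D,\delta)=O\big(\eta\sqrt{\ln N\,\ln(2\bar D)}\big)$, with an absolute constant. For fixed $\delta\in(0,1)$ and $b>0$, all sufficiently large $N$, and all $D\ge(\ln N)^{1+b}$,
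\[
C_{\rm hull}(N,D,\delta)=\Theta\Big(\eta\sqrt{\ln N\,\ln\bar D}\Big),
\]
with constants depending only on $\delta$ and $b$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:chase} and Theorem~\ref{thm:protocol}. For the lower bound, take $q=\lfloor\bar D/\log_2N\rfloor$ and $r=\lfloor\log_q(N/2)\rfloor$. For large $N$ we have $\bar D\ge(\ln N)^{1+b}$, and therefore $2\le q\le N/2$ and $\ln q\ge\frac b{2(1+b)}\ln\bar D$. Moreover, $\frac12\log_q(N/2)\le r\le\log_2N$, so $qr\le D$ and $2q^r\le N$. Lemma~\ref{lem:vectorlow} now gives a lower bound of order $\sqrt r\ln q$, which is of order $\sqrt{\ln N\,\ln\bar D}$.
\end{proof}

For $2\le D\le\log_2N$, Lemma~\ref{lem:vectorlow} with $q=2$ and $r=\lfloor D/2\rfloor$ gives the lower bound $\frac12(1-\delta)\sqrt{\lfloor D/2\rfloor}-1$. The $O(\sqrt D)$-competitive algorithm of \cite{optimal} for Euclidean nested chasing moves $O(\sqrt D)$ in the unit ball. Through Theorem~\ref{thm:protocol}, it matches this lower bound in order for large $D$. For $\log_2N<D<(\ln N)^{1+b}$, our bounds differ by a factor of at most $O(\sqrt{\ln\ln N})$, and we have not determined the exact order throughout that range.

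\section{Conclusion}

We studied what it costs to make the deviation guarantee of trust-based consensus independent of the trust gap. Neighbor averaging cannot give a nontrivial guarantee of this kind. General protocols can, but for any fixed tolerance below $\eta$ and error level below $1/2$ their worst-case travel is logarithmic in the number of agents. We found the leading constant as the error level vanishes. For agreement in the convex hull, the travel is bounded in fixed dimension, and we found its order in dimension at least $(\ln N)^{1+b}$.

These are worst-case results. The gaps in the lower-bound instances depend on the protocol and can be extremely small. Our protocol makes no promise on its failure event, and we have not optimized its communication or computation. The exact constant in Theorem~\ref{thm:scalar} for fixed $\delta$ remains open, as does the joint tradeoff between travel and settling time at a given gap.

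\begin{thebibliography}{99}

\bibitem{aydin} S.~Ayd\i n, O.~E. Akg\"un, S.~Gil, and A.~Nedi\'c, ``Multi-agent resilient consensus under intermittent faulty and malicious transmissions,'' arXiv:2403.17907, 2024.

\bibitem{cortes} J.~Cort\'es, S.~Mart\'inez, and F.~Bullo, ``Robust rendezvous for mobile autonomous agents via proximity graphs in arbitrary dimensions,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~8, pp.~1289--1298, 2006.

\bibitem{leblanc} H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~4, pp.~766--781, 2013.

\bibitem{gil} S.~Gil, S.~Kumar, M.~Mazumder, D.~Katabi, and D.~Rus, ``Guaranteeing spoof-resilient multi-robot networks,'' \emph{Autonomous Robots}, vol.~41, pp.~1383--1400, 2017.

\bibitem{yemini} M.~Yemini, A.~Nedi\'c, A.~J. Goldsmith, and S.~Gil, ``Characterizing trust and resilience in distributed consensus for cyberphysical systems,'' \emph{IEEE Trans. Robotics}, vol.~38, no.~1, pp.~71--91, 2021.

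\bibitem{ballotta} L.~Ballotta, \'A.~V\'ek\'assy, S.~Gil, and M.~Yemini, ``Confidence boosts trust-based resilience in cooperative multi-robot systems,'' arXiv:2506.08807, 2025.

\bibitem{akgun} O.~E. Akg\"un, S.~Ayd\i n, S.~Gil, and A.~Nedi\'c, ``Multi-agent trustworthy consensus under random dynamic attacks,'' arXiv:2504.07189, 2025.

\bibitem{hadjicostis} C.~N. Hadjicostis and A.~D. Dom\'inguez-Garc\'ia, ``Trustworthy distributed average consensus based on locally assessed trust evaluations,'' arXiv:2309.00920, 2023.

\bibitem{friedman} J.~Friedman and N.~Linial, ``On convex body chasing,'' \emph{Discrete Comput. Geom.}, vol.~9, no.~3, pp.~293--321, 1993.

\bibitem{bansal} N.~Bansal, M.~B\"ohm, M.~Eli\'a\v s, G.~Koumoutsos, and S.~W. Umboh, ``Nested convex bodies are chaseable,'' in \emph{Proc. SODA}, 2018, pp.~1253--1260.

\bibitem{bubeck} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke, ``Chasing nested convex bodies nearly optimally,'' in \emph{Proc. SODA}, 2020; arXiv:1811.00999.

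\bibitem{optimal} ``Chasing nested convex bodies optimally,'' arXiv:2612.21049, 2026.

\bibitem{varghese} G.~Varghese and N.~A. Lynch, ``A tradeoff between safety and liveness for randomized coordinated attack,'' \emph{Information and Computation}, vol.~128, no.~1, pp.~57--71, 1996.

\bibitem{kelly} K.~T. Kelly and C.~Mayo-Wilson, ``Causal conclusions that flip repeatedly and their justification,'' in \emph{Proc. UAI}, 2010.

\bibitem{borodin} A.~Borodin, N.~Linial, and M.~E. Saks, ``An optimal on-line algorithm for metrical task system,'' \emph{J. ACM}, vol.~39, no.~4, pp.~745--763, 1992.

\bibitem{martinez} D.~Mart\'inez-Rubio and C.~Guzm\'an, ``Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates,'' arXiv:2609.20701, 2026.

\bibitem{kiefer} J.~Kiefer and J.~Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canadian J. Math.}, vol.~12, pp.~363--366, 1960.

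\end{thebibliography}
\end{document}
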